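# Global maximization of the likelihood in cyclic structural equation models of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear structural equation models with feedback or correlated errors are usually fitted by local methods, which may stop at an inferior mode. We give an algorithm that maximizes the Gaussian log-likelihood globally, up to an additive error $\varepsilon$. It runs in time polynomial in the input length and $1/\varepsilon$ whenever the path diagram has bounded *feedback width*, a treewidth that ignores all directed edges not lying on a cycle. The data need only satisfy a rank condition, which holds almost surely once the sample is large enough for the likelihood to be bounded. We also prove lower bounds for models to which covariates may be added. Every large connected set of correlated errors, every node with many incoming feedback edges, and every graph of large width with reciprocal feedback encodes an NP-hard problem. For graph classes with reciprocal feedback, which include all classes of acyclic mixed graphs, a dichotomy follows. If 3-SAT needs circuits of size $2^{n^{\Omega(1)}}$, then quasi-polynomial fitting is possible exactly when the width is polylogarithmic.

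## 1. Introduction

A linear structural equation model (SEM) expresses each of several variables as a linear function of the others plus an error term (Bollen, 1989). Its path diagram has directed edges for direct effects and bi-directed edges for correlated errors. For an acyclic digraph, the maximum likelihood estimate (MLE) is found by least squares. In general the likelihood can be multimodal, as happens already for two seemingly unrelated regressions (Drton and Richardson, 2004).

Likelihood ratio tests and information criteria require the global maximum. Drton, Fox and Wang (2019), extending Chaudhuri, Drton and Richardson (2007) and Drton, Eichler and Richardson (2009), showed that the parameters of one equation can be updated in closed form even in cyclic models. As they point out, the resulting block-coordinate descent need not reach a global maximum. Algebraic methods find all critical points (Drton, 2006), but their general complexity bounds are exponential in the number of parameters. We know of no published polynomial-time guarantee even for a single feedback loop of arbitrary length with covariates.

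Our first result is such a guarantee for all mixed graphs of bounded feedback width. These graphs may have large strongly connected components, many overlapping cycles, bows, and any number of edges that are not on cycles. The running time is polynomial in the input length and the inverse of the additive error. We assume a rank condition on the sample covariance matrix. We do not assume identifiability, stability, good conditioning, a correct model, or that the maximum is attained. The algorithm also solves the penalized problem of selecting feedback and bi-directed edges.

The method builds on the fact exploited by Drton, Fox and Wang, that $\det(I-B)$ is linear in each row. More generally, it is linear in the minors of any group of rows. Only the convex hull of the suitably weighted minors matters, and a few points approximate this hull. Here we use the kernels of Agarwal, Har-Peled and Varadarajan (2004) and the barycentric spanners of Awerbuch and Kleinberg (2008). Dynamic programming over nets is known for tensor networks (Aharonov, Arad and Irani, 2010; de Oliveira Oliveira, 2014; Cedillo Vayson de Pradenne and Cotler, 2026), where the error is additive. We need a relative error for the likelihood, in the presence of arbitrary cancellation in the determinant.

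Our second result is a converse for models with covariates. In the manner of Chandrasekaran, Srebro and Harsha (2008), who studied inference in discrete graphical models, it applies to every graph with a given feature. When each feedback edge is accompanied by its reverse, large width always leads to a hard problem. The main step shows that covariates and correlated errors can force several equations to share their parameters.

Section 2 sets up the models and defines the width. The algorithm is derived in Section 3, and its statistical properties are treated in Section 4. Section 5 contains the lower bounds, and Section 6 discusses what remains open. Longer proofs are in the appendices.

## 2. Linear structural equation models

### 2.1. Basics

Let $G=(V,E_\to,E_\leftrightarrow)$ be a mixed graph without self-loops, and put $p=|V|$. The model has two parameter matrices. The matrix $B=(\beta_{ij})$ has $\beta_{ij}=0$ unless $j\to i$, and $A=I-B$ is invertible. The matrix $\Omega=(\omega_{ij})$ is positive definite, with $\omega_{ij}=0$ unless $i=j$ or $i\leftrightarrow j$. Observations are centered normal with precision matrix $K=A^T\Omega^{-1}A$.

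For $R\subseteq V$, let $\mathrm{fa}(R)$ consist of $R$ and the parents of its nodes. We write $A_R$ for the rows of $A$ indexed by $R$, and $A_{R,J}$ for a submatrix. A *district* is a connected component of $(V,E_\leftrightarrow)$. *Adding a covariate* means adding a new node whose only edges are directed edges into existing nodes.

### 2.2. Feedback width

A directed edge is a *feedback edge* if it lies on a directed cycle. Define
$$\bar R=R\cup\{j: j\to i\text{ is a feedback edge for some }i\in R\},\qquad k(G)=\max_{D\text{ district}}|\bar D|.$$
A *tree decomposition* for $G$ is a tree of subsets of $V$, called bags, such that every set $\bar D$ lies in a bag and the bags containing any given node form a subtree. The *feedback width* $w(G)$ is the least possible size of the largest bag.

Clearly $k(G)\le w(G)$, and neither number changes when covariates are added. We call $G$ *reciprocal* if the reverse of every feedback edge is also an edge.

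*Example 1.* Acyclic digraphs are the graphs of width 1. An acyclic mixed graph is reciprocal, and its width is the size of its largest district. The cyclic protein network of Drton, Fox and Wang (2019) has width 4. A directed cycle $i\to i+1$ with chords $i+3\to i$, as in the experiments of Drton, Fox, Käufl and Pouliot (2019), has width at most 9 whatever its length.

### 2.3. Likelihood inference

Let $S$ be the sample covariance matrix of $N$ observations. Up to a constant and the factor $N/2$, the log-likelihood is
$$\ell(B,\Omega)=\log\det(A)^2-\log\det\Omega-\operatorname{tr}(\Omega^{-1}ASA^T).$$
Write $\ell^*=\ell^*(G,S)$ for its supremum. A pair $(B,\Omega)$ is *$\varepsilon$-optimal* if $\ell(B,\Omega)\ge\ell^*-\varepsilon$. Our assumption on the data is:

**(R)** For every district $D$, the matrix $S_{\mathrm{fa}(D),\mathrm{fa}(D)}$ is positive definite.

For absolutely continuous data, (R) holds almost surely if $N\ge\max_D|\mathrm{fa}(D)|$. For smaller $N$, almost surely $\ell^*=\infty$ (Drton, Fox, Käufl and Pouliot, 2019, Theorem 2).

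For a district $D$ of size $d$, let $\theta_D$ collect the free entries of $\Omega_{D,D}$ and the coefficients of the feedback edges into $D$. Define
$$\tau_D(\theta_D)=\min\operatorname{tr}(\Omega_{D,D}^{-1}A_DSA_D^T),\qquad \phi_D(\theta_D)=\frac{(d/\tau_D)^d}{\det\Omega_{D,D}},$$
where the minimum is over the other coefficients in $A_D$. By (R), this generalized least squares problem has a unique solution and a positive value.

**Lemma 1.** *Assume (R), and fix all $\theta_D$ with $\det A\neq0$. Maximizing over the non-feedback coefficients and over positive multiples of each block $\Omega_{D,D}$ gives*
$$e^{\ell+p}=\det(A)^2\prod_D\phi_D(\theta_D).$$

*Proof.* By the Leibniz formula, $\det A$ involves only feedback coefficients. The other terms of $\ell$ split over districts. After least squares, the block $c\,\Omega_{D,D}$ contributes $-d\log c-\log\det\Omega_{D,D}-\tau_D/c$. This is largest at $c=\tau_D/d$, where it equals $\log\phi_D-d$. ∎

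## 3. Global maximization for graphs of bounded width

### 3.1. Algorithm overview

Let $L$ be the bit length of the input $(G,S)$, and let $1/\varepsilon$ be a positive integer.

**Theorem 1.** *There is a deterministic algorithm that, given a mixed graph $G$ and a rational sample covariance matrix $S$ satisfying (R), returns a rational $\varepsilon$-optimal pair $(B,\Omega)$. It uses at most $(L/\varepsilon)^{Cw^C}$ bit operations, where $w=w(G)$ and $C$ is an absolute constant.*

For bounded width, taking $\varepsilon$ of order $1/N$ thus gives likelihood ratio statistics to any fixed accuracy in time polynomial in $L$ and $N$. The algorithm merges districts along a tree and keeps a short list of candidate parameters for each merged group.

### 3.2. Messages

Call a permutation $\pi$ of $V$ *admissible* if $\pi(i)\in\mathrm{fa}(i)$ for all $i$. Every edge $\pi(i)\to i$ that it uses is a feedback edge. For a union of districts $R$, put
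$$\mathcal J(R)=\{\pi(R):\pi\text{ admissible}\},\qquad \partial R=\bar R\cap\overline{V\setminus R}.$$
If $J=\pi(R)$, then any bijection $R\to J$ that maps each $i$ into $\mathrm{fa}(i)$ extends, by $\pi$, to an admissible permutation. Hence $\det A_{R,J}$ involves only feedback coefficients.

Let $\Theta_D$ be the set of pairs $(\theta_D,s_D)$ with $\Omega_{D,D}$ positive definite and $s_D^2<\phi_D(\theta_D)$. A choice of such pairs for all $D\subseteq R$ defines the *message*
$$m_R=\Big(\prod_{D\subseteq R}s_D\Big)\,\big(\det A_{R,J}\big)_{J\in\mathcal J(R)}.$$
Let $M_R$ be the set of all messages of $R$. The messages of $V$ are scalars, and Lemma 1 gives
$$\sup_{m\in M_V}m^2=e^{\ell^*+p}.\tag{3.1}$$

**Lemma 2.**

*(i) If $R$ is the disjoint union of $R_1$ and $R_2$, each a union of districts, then $m_R=\Gamma_R(m_{R_1},m_{R_2})$ for a bilinear map $\Gamma_R$ with coefficients in $\{0,\pm1\}$.*

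*(ii) If $|\partial R|\le w$, then $|\mathcal J(R)|\le2^w$, and $M_R$ lies in the image of a polynomial map of degree at most $w+1$ in at most $w^2+1$ variables.*

*Proof.* (i) Laplace expansion writes $\det A_{R,J}$ as a sum of terms $\pm\det A_{R_1,J_1}\det A_{R_2,J_2}$. A term that is not identically zero yields a bijection $R\to J$ as above. Its extension shows that $J_1\in\mathcal J(R_1)$ and $J_2\in\mathcal J(R_2)$.

(ii) Every $J\in\mathcal J(R)$ satisfies $J\subseteq\bar R$ and $V\setminus J\subseteq\overline{V\setminus R}$. Hence $J=(R\setminus\partial R)\cup J'$ with $J'\subseteq\partial R$. Multiply $A_R$ from the left by a rotation that makes the columns in $R\setminus\partial R$ upper triangular. Then $\det A_{R,J}=\pm c\det Z_{\cdot,J'}$, where $c$ is a scalar, $Z$ has size $|R\cap\partial R|\times|\partial R|$, and the sign depends only on $J$. The factors $s_D$ can be absorbed into $c$. ∎

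In case (ii), we can list $\mathcal J(R)$ by testing each $J'$ with bipartite matching.

### 3.3. Thinning a set of messages

A subset $X'$ of a set of vectors $X$ is a *$\delta$-kernel* if $X\subseteq(1+\delta)\operatorname{conv}(\pm X')$. This notion is invariant under invertible linear maps, which is why no condition number appears in Theorem 1.

**Lemma 3.** *Assume (R), and let $|\partial R|\le w$ and $0<\delta<1$. A $\delta$-kernel of $X$ with $(2^w/\delta)^{O(w^2)}$ elements can be computed*

*(i) in polynomial time, if $X\subseteq M_R$ is a finite list of rational vectors;*

*(ii) in time $(L/\delta)^{Cw^C}$, together with rational parameters for its elements, if $R$ is a district and $X=M_R$.*

*Proof.* Call a basis $b_1,\dots,b_r\in X$ of the span of $X$ a *spanner* if every point of $X$ has coordinates in $[-4,4]$ with respect to it. Given a spanner, divide the coordinate space into half-open cubes of side $\delta/(2r)$. For each cube that meets $X$, keep one point of $X$ from the concentric open cube of twice the side. Keep the spanner as well. Every $x\in X$ is then a kept point plus $\sum_i c_ib_i$ with $|c_i|\le\delta/r$. So the kept points form a $\delta$-kernel.

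Any $s$ polynomials of degree at most $\Delta$ in $v$ variables take at most $(2s\Delta)^{O(v)}$ sign vectors (Pollack and Roy, 1993). By Lemma 2(ii), the cube containing a message is determined by the signs of $O(r^2/\delta)$ polynomials of degree at most $w+1$ in $w^2+1$ variables. Since $r\le 2^w$, the size bound follows.

In case (i), start from any basis in $X$. While some $x\in X$ has an $i$-th coordinate of absolute value above 2, replace $b_i$ by $x$. Each exchange at least doubles the volume of the basis. The logarithm of this volume is bounded in absolute value by a polynomial in the length of the list. So a spanner is reached in polynomial time. Case (ii) is treated in Appendix A. ∎

### 3.4. The algorithm

A tree decomposition with bags of size at most $w$ can be found in time $p^{O(w)}$ (Arnborg, Corneil and Proskurowski, 1987). Attach each district $D$ as a leaf to a bag containing $\bar D$. Root the tree, duplicate bags to make it binary, and remove superfluous vertices. Identify each vertex of the resulting tree $\mathcal T$ with the union $R$ of the districts below it. A node in $\partial R$ occurs in bags both inside and outside the subtree at $R$. It therefore lies in the bag at $R$, and $|\partial R|\le w$.

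**Algorithm 1.** Set $\delta=\varepsilon/(4p)$, and store each message with parameters that produce it.

1. For each district $D$, compute a $\delta$-kernel $X_D$ of $M_D$.
2. Moving up $\mathcal T$, at a vertex $R$ with children $R_1,R_2$ compute a $\delta$-kernel $X_R$ of $\Gamma_R(X_{R_1}\times X_{R_2})$.
3. Pick $m\in X_V$ of largest absolute value, and complete its parameters as in Lemma 1.

*Proof of Theorem 1.* Let $n_R$ be the number of vertices in the subtree at $R$. By bilinearity, $\Gamma_R$ maps $\operatorname{conv}(\pm X_{R_1})\times\operatorname{conv}(\pm X_{R_2})$ into $\operatorname{conv}(\pm\Gamma_R(X_{R_1}\times X_{R_2}))$. Induction gives
$$M_R\subseteq(1+\delta)^{n_R}\operatorname{conv}(\pm X_R).$$
Since $n_V<2p$, equation (3.1) shows that $m^2\ge(1+\delta)^{-4p}e^{\ell^*+p}$. In particular $\det A\ne0$, and the output has
$$\ell\ge\log m^2-p\ge\ell^*-\varepsilon.$$
Lemma 3 bounds the sizes of all lists. Every stored vector is the exact message of a tuple of parameters computed in step 1. Its bit length is therefore polynomial in $p$ and in their length. The time bound follows. ∎

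*Example 2.* Suppose the feedback edges form a single cycle. There are only two admissible permutations, so all messages lie in the plane and the kernels have $O(\delta^{-2})$ points. Any binary tree can then be used. If the districts have bounded size, the algorithm is polynomial however the bi-directed edges are placed along the cycle, even when $w(G)$ is large.

## 4. Properties of the algorithm

### 4.1. Accuracy of the estimate

Theorem 1 concerns the value of the likelihood. For Gaussian data it also locates the estimate, whether or not the model is correct. The reason is that near-ties between distant modes are unlikely, as in the isolation arguments of Beier and Vöcking (2006).

**Proposition 1.** *Let $S$ come from $N\ge p$ independent draws from $\mathcal N(0,\Sigma_0)$, for any positive definite $\Sigma_0$. Let $G$ be any mixed graph and $0<\varepsilon\le1$. With probability at least $1-4p^3\varepsilon^{1/12}$, the precision matrices of any two $\varepsilon$-optimal pairs satisfy*
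$$\|\Sigma_0^{1/2}(K-K')\Sigma_0^{1/2}\|_F\le6pN\varepsilon^{1/3}.$$

The proof is in Appendix B. An inverse polynomial $\varepsilon$ thus suffices to approximate the MLE of $K$ with high probability, whenever it exists.

### 4.2. Model selection

**Corollary 1.** *Assume (R), and let a rational $\rho\in(0,1]$ be part of the input. Consider all subgraphs $G'$ obtained from $G$ by deleting feedback or bi-directed edges. The score $\ell+|E(G')|\log\rho$ can be maximized jointly over $G'$ and its parameters, up to $\varepsilon$, in time $(L/\varepsilon)^{Cw^C}$.*

*Proof.* Keep the districts, feedback edges and tree of $G$. Each district has at most $2^{2w^2}$ patterns of deleted edges. A pattern that retains $e$ edges sets some entries of $\theta_D$ to zero and multiplies $\phi_D$ by $\rho^e$. The proof of Lemma 3(ii) applies to each pattern after dropping the coordinates that vanish identically. The union of the resulting kernels is a kernel of the union of the message sets. The rest of the algorithm is unchanged. ∎

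For instance, take an undirected graph of bounded degree and treewidth, and replace each edge by two directed edges. The result has bounded width. Corollary 1 then optimizes a score such as BIC over all directed graphs, cyclic or not, within this skeleton. Ordyniak and Szeider (2013) proved the analogue for acyclic digraphs. For cyclic graphs, greedy search has been used (Améndola et al., 2020).

## 5. Lower bounds

### 5.1. Hard graphs

Computing the independence number $\alpha(H)$ of a planar cubic graph $H$ is NP-hard (Mohar, 2001).

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $H$ be a planar cubic graph on $n$ vertices, and let $G$ be a mixed graph on $p$ nodes such that*

*(a) $k(G)\ge n^C$, or*

*(b) $G$ is reciprocal and $w(G)\ge n^C$.*

*In time polynomial in $p$, one can add covariates to $G$ and compute a rational positive definite matrix $S$ for the resulting graph $G^+$, such that $\alpha(H)$ can be recovered in polynomial time from any number within $p^{-C}$ of $\ell^*(G^+,S)$. The construction is deterministic, except that in case (b) a grid minor depending only on $G$ is found by a randomized algorithm.*

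Case (a) includes seemingly unrelated regressions with any large connected error graph, even a path. It also includes digraphs that become acyclic when one edge is deleted.

**Corollary 2.** *Let $\mathcal G$ be a class of reciprocal mixed graphs that is closed under adding covariates. Consider computing $\varepsilon$-optimal pairs for $G\in\mathcal G$ and rational $S$ satisfying (R).*

*(i) Assume that, for some $\gamma>0$ and all large $n$, 3-SAT instances of length $n$ require circuits of size $2^{n^\gamma}$. Then the problem is solvable in time quasi-polynomial in $L/\varepsilon$ if and only if $w(G)$ is bounded on $\mathcal G$ by a polynomial in $\log p$.*

*(ii) Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\mathcal G$ consist of acyclic graphs and be closed under induced subgraphs. Then the problem is solvable in time polynomial in $L/\varepsilon$ if and only if the districts have bounded size.*

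*Proof.* Sufficiency follows from Theorem 1. In (i), if the width is not polylogarithmic, then for every $a$ there are members of arbitrarily large width with $\log p\le w^{1/a}$. Hard-wire such a graph and its grid minor. By Theorem 2, a quasi-polynomial algorithm gives circuits of size $\exp(w^{O(1/a)})$ for 3-SAT instances of length $w^{\Omega(1)}$. For large $a$ this contradicts the assumption.

In (ii), if the districts are unbounded, then for every $p$ the class contains a graph on $p$ nodes that is a single district. Hard-wire it and apply Theorem 2(a). ∎

The dependence on $1/\varepsilon$ in Theorem 1 cannot be made polylogarithmic.

**Proposition 2.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm finds $\varepsilon$-optimal pairs in time polynomial in $L$ and $\log(1/\varepsilon)$, even for positive definite $S$ and digraphs of width at most 12.*

### 5.2. Row programs

All reductions pass through one auxiliary problem. A *row program* on $G$ partitions $V$ into blocks $P$, each connected by its bi-directed edges. Each block has a variable $x_P\in\mathbb R^{n_P}\setminus\{0\}$. Each node $i\in P$ has a rational linear map $T_i:\mathbb R^{n_P}\to\mathbb R^{\mathrm{fa}(i)}\subseteq\mathbb R^V$ and a rational positive definite quadratic form $q_i$ on $\mathbb R^{n_P}$. Writing $P(i)$ for the block of $i$, the objective is
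$$F(x)=\frac{\det\big(T_ix_{P(i)}:i\in V\big)^2}{\prod_{i\in V} q_i(x_{P(i)})}.$$
It is invariant under rescaling each $x_P$, so its maximum exists.

**Lemma 4.** *Given a row program on $G$ and an integer $b\ge1$, one can compute a graph $G^+$ obtained by adding covariates, a rational positive definite $S$, and a rational $\kappa>0$ such that*
$$\big|\kappa\exp\{\ell^*(G^+,S)+|V^+|\}-\max F\big|\le2^{-b}.$$
*The time needed is polynomial in $b$ and the length of the program.*

The proof uses nearly singular error covariance matrices on spanning trees. A related degeneration underlies the unboundedness result of Drton, Fox, Käufl and Pouliot (2019). Lemma 4, Theorem 2 and Proposition 2 are proved in Appendix C.

## 6. Discussion

Multimodality does not prevent global maximization of the likelihood in polynomial time when the feedback width is bounded. For reciprocal graphs with covariates, the width also determines the worst-case complexity in the sense of Corollary 2.

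We have not classified all graphs with one-directional feedback. The remaining case has small $k(G)$ and large $w(G)$. Example 2 shows that some such graphs are easy, so a full classification needs a finer invariant.

The exponent in Theorem 1 is large, and we have not implemented the algorithm. In practice, a coarse run could supply a starting value for block-coordinate descent, which preserves the guarantee because it never decreases the likelihood. Finally, the hard instances from Lemma 4 are badly conditioned. Our lower bounds leave room for faster algorithms on well-conditioned data.

## Appendix A. Proofs for claims in Section 3

*Proof of Lemma 3(ii).* We use the following result of Basu, Pollack and Roy (1996). Consider $s$ polynomial inequalities of degree at most $\Delta$ in $v$ variables, with integer coefficients of at most $b$ bits. Solvability can be decided in $(2bs\Delta)^{O(v^2)}$ bit operations. If the inequalities are strict and solvable, a rational solution can be found within the same bound.

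Call a number *moderate* if it is at most $(L/\delta)^{Cw^C}$ for an absolute constant $C$. Let $D$ be the district and $d=|D|$.

*(a) Describing $\Theta_D$.* Let $\gamma$ be the vector of non-feedback coefficients in $A_D$, and write
$$\det(\Omega_{D,D})\operatorname{tr}(\Omega_{D,D}^{-1}A_DSA_D^T)=(1,\gamma^T)\,Q^+\,(1,\gamma^T)^T.$$
The entries of the symmetric matrix $Q^+$ are polynomials in $\theta_D$. Let $Q$ be its block indexed by $\gamma$, which is positive definite by (R). A Schur complement gives $\tau_D=\det Q^+/(\det Q\det\Omega_{D,D})$. So $\Theta_D$ is defined by positivity of the leading minors of $\Omega_{D,D}$ and by
$$s_D^2(\det Q^+)^d<d^d(\det Q)^d(\det\Omega_{D,D})^{d-1}.$$
These are strict inequalities in at most $2w^2$ variables. Their degrees and coefficient lengths are polynomial in $L$, and they can be written out by interpolation in moderate time.

*(b) Boundedness.* Let $\lambda>0$ be the least eigenvalue of $S_{\mathrm{fa}(D),\mathrm{fa}(D)}$. At the least squares solution, the arithmetic–geometric mean inequality gives $\phi_D\det(A_DSA_D^T)\le1$. By the Cauchy–Binet formula,
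$$\|m_D\|^2\le\phi_D\det(A_DA_D^T)\le\lambda^{-d}.$$

*(c) An initial basis.* The minors $\det A_{D,J}$, $J\in\mathcal J(D)$, are nonzero multi-affine polynomials. A monomial determines its bijection $D\to J$, so different minors share no monomial and are linearly independent. Evaluate them at all $0/1$ choices of the feedback coefficients, with $\Omega_{D,D}=I$ and a small rational $s_D\ne0$. This yields $r=|\mathcal J(D)|$ linearly independent messages. There is a computable moderate integer $h$ such that their determinant has absolute value at least $2^{-h}$ and all messages have norm at most $2^h$.

*(d) A spanner.* Round the current basis to $O(rh)$ binary places. By the two bounds in (c) and Cramer's rule, this changes the coordinates of every message by at most 1. Use the cited algorithm to look for a message with a coordinate of absolute value above 3 in the rounded basis. If there is none, the unrounded basis is a spanner. Otherwise, exchange the message into the unrounded basis, which at least doubles the absolute determinant, and repeat. There are at most $(r+1)h$ exchanges. Because of the rounding, all queries have the same moderate bound on their length.

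*(e) The cubes.* List the cubes that meet $M_D$ by fixing one coordinate interval at a time and discarding infeasible choices. The number of feasible partial choices is at most $r$ times the number of such cubes, which is moderate. For each listed cube, find rational parameters whose message lies in the enlarged open cube. ∎

## Appendix B. Proofs for claims in Section 4

*Proof of Proposition 1.* After a linear change of coordinates, $\Sigma_0=I$ and the model is a cone $\mathcal K$ of precision matrices. Put $g(S)=\sup_{K\in\mathcal K}\{\log\det K-\operatorname{tr}KS\}$. This function is convex and decreasing in the Loewner order, and $g(tS)=g(S)-p\log t$.

Fix a unit vector $v$. The Schur complement decomposition of a Wishart matrix gives $NS=W+\chi vv^T$, where $W\succeq0$ and $\chi\sim\chi^2_{N-p+1}$ is independent of $W$. The function $f(c)=g((W+cvv^T)/N)$ is convex and non-increasing. It satisfies $f(tc)\ge f(c)-p\log t$ for $t\ge1$, so its right derivative obeys $-p/c\le f'(c)\le0$.

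If $K$ is $\varepsilon$-optimal and $0<u<\chi$, then $f(\chi\pm u)\ge f(\chi)-\varepsilon\mp u\,v^TKv/N$. By convexity,
$$f'(\chi-u)-\varepsilon/u\le-v^TKv/N\le f'(\chi+u)+\varepsilon/u.$$
Set $a=\varepsilon^{1/6}$, $u=a^4$ and $Z=f'(\chi+u)-f'(\chi-u)$. The integral of $Z$ over $\chi\ge2a$ is at most $2up/a$, and on this range the density of $\chi$ is at most $a^{-1/2}$. Also $\Pr(\chi<2a)\le2\sqrt a$. By Markov's inequality, outside an event of probability $4p\sqrt a$ we have $\chi\ge2a$ and $Z\le a^2$. Then $|v^T(K-K')v|\le3Na^2$ for all $\varepsilon$-optimal $K$ and $K'$.

Apply this to the at most $p^2$ vectors $e_i$ and $(e_i+e_j)/\sqrt2$. Outside an event of probability $4p^3\sqrt a$, every entry of $K-K'$ has absolute value at most $6Na^2$. ∎

## Appendix C. Proofs for claims in Section 5

### C.1. Proof of Lemma 4

Below, $C_1,C_2,C_3$ are computable bounds whose logarithms are polynomial in the length of the program. They do not depend on the rational parameters $\eta<1<\Lambda$.

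*Construction.* Choose a rooted spanning tree of bi-directed edges in each block, and let $t$ be the number of blocks. For each $j\in V$, let $\iota_j$ identify $\mathbb R^{n_{P(j)}}$ with a Euclidean space $\mathcal H_j$ in which
$$\|\iota_jx\|^2=\eta^2q_j(x)\ \text{ if $j$ is a root},\qquad \|\iota_jx\|^2=q_j(x)\ \text{ otherwise}.$$
In the orthogonal sum of $\mathbb R^V$ and all $\mathcal H_j$, define
$$\rho_i(x)=\iota_ix-\sum_{j\text{ tree child of }i}\iota_jx.$$
Assign the vector $\Lambda e_i$ to node $i$. Give $i$ its own $n_{P(i)}$ covariates, with vectors $\rho_i(e_l)-\Lambda T_ie_l$. Let $S$ be the Gram matrix of all these vectors.

The $\mathcal H_j$-component of $\sum_i\rho_i(x_i)$ is $\iota_jx_j$ at a root. Elsewhere it is $\iota_j(x_j-x_{j^-})$, where $j^-$ is the tree parent of $j$. Hence $S$ is positive definite, and
$$\Big\|\sum_iT_ix_i\Big\|\le\frac{C_1}{\eta}\Big\|\sum_i\rho_i(x_i)\Big\|.\tag{C.1}$$

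*The likelihood.* Let row $i$ of $I-B$ have entries $a_i$ on $V$ and $x_i$ on the covariates of $i$. Its residual is $\rho_i(x_i)+\Lambda(a_i-T_ix_i)$. Let $A$ and $Z$ be the $V\times V$ matrices with rows $a_i$ and $T_ix_i$, and let $W_0$ be the Gram matrix of the $\rho_i(x_i)$. The residuals have Gram matrix
$$W=W_0+\Lambda^2(A-Z)(A-Z)^T.$$
Each covariate $c$ contributes $-\log S_{cc}-1$ to $\ell^*$. With $\kappa=\eta^{2t}\prod_cS_{cc}$, we get
$$\kappa e^{\ell^*+|V^+|}=\eta^{2t}\sup\frac{\det(A)^2}{\det\Omega}\,e^{p-\operatorname{tr}\Omega^{-1}W}\le\eta^{2t}\sup\frac{\det(A)^2}{\det W}.\tag{C.2}$$
By continuity and invariance under row scaling, the constraint that $A$ has unit diagonal can be dropped.

*Lower bound.* Take $x_i=x_{P(i)}$, $A=Z$ and $\Omega=W_0$. This $\Omega$ is supported on the trees. The vectors $\rho_i(x_i)$ are a unitriangular transform of the orthogonal vectors $\iota_ix_i$, so $\det W_0=\eta^{2t}\prod_iq_i(x_i)$. Hence the left side of (C.2) is at least $F(x)$.

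*Upper bound.* By (C.1), $ZZ^T\preceq(C_1/\eta)^2W$. So in operator norm $\|W^{-1/2}Z\|\le C_1/\eta$, while $\|W^{-1/2}(A-Z)\|\le1/\Lambda$. It follows that
$$\frac{\det(A)^2}{\det W}\le\frac{\det(Z)^2}{\det W}+\frac{2p(1+C_1/\eta)^{2p}}{\Lambda}.$$
Choose $\Lambda$ so that the last term is at most $\eta$. The first term vanishes if some $x_i=0$. Otherwise it is at most $\det(Z)^2/\det W_0$, and in this ratio we may take all $x_i$ to be unit vectors.

The determinant of $W_0$ is the product over blocks of $\|\bigwedge_{i\in P}\rho_i(x_i)\|^2$. Expanding the wedge product gives one term for each map $f$ that sends every $i$ to itself or to a tree child. The numbers $|f^{-1}(j)|$ determine $f$, as one sees by working up from the leaves. The terms are therefore mutually orthogonal.

The identity map contributes $\eta^2\prod_{i\in P}q_i(x_i)$. For a non-root $j$, take the map that moves each proper ancestor of $j$ one step toward $j$ and fixes all other nodes. It avoids the root space and contributes at least $\|x_j\wedge x_{j^-}\|^2/C_2$.

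If some $\|x_j\wedge x_{j^-}\|\ge\sqrt\eta$, these bounds give $\eta^{2t}\det(Z)^2/\det W_0\le C_3\eta$. Otherwise each $x_i$ is, up to sign, within $2p\sqrt\eta$ of the vector at its root. Then
$$\eta^{2t}\frac{\det(Z)^2}{\det W_0}\le\frac{\det(Z)^2}{\prod_iq_i(x_i)}\le\max F+C_3\sqrt\eta,$$
by a Lipschitz bound for the middle expression on unit vectors. It remains to choose $\eta$ with $\eta+C_3\sqrt\eta\le2^{-b}$. ∎

### C.2. Proof of Theorem 2

We may assume $n\ge6$. We construct three row programs. Each has $\max F\ge p^{-p}/2$, and its value determines $\alpha(H)$ when known to inverse polynomial relative accuracy. Lemma 4 then completes the proof.

The first program needs a district with more than $n$ nodes. The second needs a node with $m=O(n^6)$ incoming feedback edges. One of them applies whenever $k(G)$ exceeds a fixed power of $n$. The third covers the rest of case (b).

Unless stated otherwise, blocks are singletons and $q_i$ is the squared Euclidean norm. A *constant row* $a$ means a scalar variable $x$ with $T_ix=xa$. Nodes that are not mentioned have the constant row $e_i$. The parameter $\delta$ is a sufficiently small inverse polynomial in $p$, chosen so that the square roots $\sqrt\delta$ or $\sqrt{1+\delta}$ below are rational. We use the identity
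$$\alpha(H)=\max_{\zeta\in\{0,1\}^n}\Big(\sum_v\zeta_v-\sum_{uv\in E(H)}\zeta_u\zeta_v\Big)\tag{C.3}$$
and the following estimate.

**Lemma 5.** *Let $F_0\le1$ be continuous on a compact metric space, with $X_0=\{F_0=1\}$ nonempty. Suppose $\operatorname{dist}(x,X_0)\le K(1-F_0(x))^\gamma$, where $K\ge1$ and $0<\gamma\le1/2$. Let $h$ be $K$-Lipschitz with $|h|\le K$. If $0<\delta<1$ and $|\tilde F-F_0-\delta h|\le K\delta^{3/2}$, then*
$$\sup\tilde F=1+\delta\max_{X_0}h+O(K^3\delta^{1+\gamma}).$$

*Proof.* The lower bound is attained on $X_0$. If $1-F_0(x)>2K\delta$, then $F_0(x)+\delta h(x)<1-K\delta$. Otherwise $x$ is within $K(2K\delta)^\gamma$ of $X_0$, and the Lipschitz bound applies. ∎

**Program 1: a large district.** Let $D$ have $d>n$ nodes. Substituting $\zeta_v=(1+\sigma_0\sigma_v)/2$ in (C.3) gives a quadratic form $Q$ on $\mathbb R^D$ whose maximum over sign vectors is $\alpha(H)$. Make $D$ one block, with $T_ix=x_ie_i$. Take $q_i=\|x\|^2$, except that one form is $\|x\|^2-\delta dQ(x)$.

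On the unit sphere,
$$d^dF=\frac{F_0}{1-\delta dQ},\qquad F_0=d^d\prod_ix_i^2.$$
The set $X_0$ consists of the sign vectors divided by $\sqrt d$. Summing the inequality $\log y^2-y^2+1\le-(|y|-1)^2$ over $y=\sqrt d\,x_i$ gives $\log F_0\le-d\operatorname{dist}(x,X_0)^2$. By Bernstein's inequality on great circles, $F_0$ is $O(d)$-Lipschitz. Lemma 5 applies with $h=dQF_0$, $\gamma=1/2$ and $K$ polynomial in $p$. Thus
$$d^d\max F=1+\delta\alpha(H)+O(K^3\delta^{3/2}).$$

**Program 2: many incoming feedback edges.** We first encode $\alpha(H)$ in the $2\to4$ norm of a subspace; see Barak et al. (2012) for the hardness of such norms. The complement $\bar H$ of $H$ is regular of degree $\Delta=n-4$. Take a list of $M=O(n^4)$ sign vectors in $\mathbb R^n$ whose coordinates are uniform and four-wise independent. Cubic polynomials over a field of characteristic two provide such a list.

Let $U$ have as rows $\Delta$ copies of each sign vector, and $M$ copies of $e_u+e_v$ and of $e_u-e_v$ for each edge $uv$ of $\bar H$. It has $m=O(n^6)$ rows, and
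$$\|Ux\|^2=3\Delta M\|x\|^2,\qquad\|Ux\|_4^4=3\Delta M\|x\|^4+12M\sum_{uv\in E(\bar H)}x_u^2x_v^2.$$
By Motzkin and Straus (1965), the last sum has maximum $(1-1/\alpha(H))/2$ on the unit sphere. So the maximum of $\|y\|_4^4$ over unit vectors in the range of $U$ is
$$\nu=\frac{3\Delta+6-6/\alpha(H)}{9\Delta^2M}\le\frac12.$$

Let $\Pi$ be the orthogonal projection onto this range. We claim that
$$\sup_{y\in\mathbb R^m}\frac{1+(1+\delta)\|\Pi y\|^2}{\prod_j(1+y_j^2)}=1+\frac{\delta^2}{2(1-\nu)}+O(\delta^{5/2}).\tag{C.4}$$
With $r=\|y\|^2$, the denominator is at least $1+r+(r^2-\|y\|_4^4)/2$, with equality up to $O(r^3)$ for $r\le1$. If the ratio exceeds 1, then $\|y-\Pi y\|^2\le\delta r$, so $\|y\|_4^4\le(\nu+O(\sqrt\delta))r^2$. The ratio is then at most $1+\delta r-(1-\nu-O(\sqrt\delta))r^2/2$, which gives the upper bound. For the lower bound, take an extremal direction in the range of $U$ and $r=\delta/(1-\nu)$.

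Now let node $o$ have feedback edges from nodes $1,\dots,m$. Take a spanning tree of its strongly connected component, directed away from $o$. Write $v^-$ for the tree parent of $v$, and $j^*$ for the nearest proper ancestor of $j$ in $\{o,1,\dots,m\}$. Use the following rows:

- Node $j\in\{1,\dots,m\}$ has variable $(z_j,t_j)$ and row $z_j(e_j-e_{j^-})-\eta t_je_{j^-}$.
- Node $o$ has variable $(x_0,x)\in\mathbb R^{1+m}$ and row $x_0e_o+\sqrt{1+\delta}\,\sum_j(\Pi x)_j(e_j-e_{j^*})/\eta$.
- Every other node $v$ of the tree has the constant row $e_v-e_{v^-}$.

The rows other than $o$ form a triangular system. If all $z_j\neq0$, its null vector with $\xi_o=1$ satisfies $\xi_j=\xi_{j^*}(1+\eta t_j/z_j)$. The determinant is $\prod_jz_j$ times the product of row $o$ with $\xi$. For unit variables and $\eta\le1/m$, it therefore equals
$$x_0\prod_jz_j+\sqrt{1+\delta}\,\sum_j(\Pi x)_j\,t_j\prod_{l\ne j}z_l+O(m^2\eta).$$
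Maximizing the square of the main term over $(x_0,x)$ gives the ratio in (C.4) at $y_j=t_j/z_j$. With $\eta=\delta^3/m^2$, the value $\max F$ determines $\nu$, and hence $\alpha(H)$.

**Program 3: reciprocal graphs of large width.**

*Step 1: finding $H$ in $G$.* Let $G_0$ be the undirected graph on the districts in which two districts are adjacent if a feedback edge joins them. Replacing each $D$ by $\bar D$ in a tree decomposition of $G_0$ shows that
$$w(G)\le k(G)(\operatorname{tw}(G_0)+1).$$
We may thus assume that $\operatorname{tw}(G_0)$ exceeds a large power of $n$.

A graph of treewidth $t$ has a grid minor of side $t^{\Omega(1)}$, which can be found in randomized polynomial time (Chekuri and Chuzhoy, 2016, Theorem 1.1). A planar cubic graph can be drawn efficiently in a grid of side $O(n)$ (Tamassia and Tollis, 1989). Moreover, a minor of maximum degree three is contained as a subdivision. So we find in $G_0$ a subdivision of $H$ in which each edge becomes a path of length at least three.

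For each edge of this subdivision, choose a *pair* of reciprocal edges of $G$ between the two districts. Let $V'$ be the set of their endpoints. A district contains at most three nodes of $V'$. Join these in a path by formal edges called *links*. Pairs and links together again form a subdivision of $H$.

Choose a minimal set of pairs covering $V'$. It partitions $V'$ into stars with two, three or four nodes. No star contains two branch vertices, so contracting the stars leaves a subdivision $H'$ of $H$. In particular, $H'$ has no loops or parallel edges.

On the path $u=v_0,\dots,v_l=v$ of $H'$, replace the term $\zeta_u\zeta_v$ of (C.3) by
$$\sum_{s=1}^{l-1}(\zeta_{v_s}-\zeta_{v_{s-1}})^2+\zeta_{v_{l-1}}\zeta_{v_l}.$$
Its minimum over the inner variables is $\zeta_u\zeta_v$. Passing to signs, we obtain a quadratic polynomial $\Phi(\sigma)$ with one variable per star and maximum $\alpha(H)$. Its interactions lie on the edges of $H'$, and its nonconstant coefficients come from a fixed finite set.

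*Step 2: the stars.* For $m\in\{2,3,4\}$ and unit vectors $u_j=(z_j,t_j)$, define
$$\Psi_m=\sum_{j=1}^mt_j\prod_{l\ne j}z_l,\qquad y_j=2z_jt_j,\qquad\bar y_m=2\sqrt{m-1}/m.$$
The maximum of this polynomial is known from the study of W states (Wei and Goldbart, 2003). We need the following description of its maximizers: at a maximizer of $|\Psi_m|$, the $y_j$ have a common value in $[-\bar y_m,\bar y_m]$, and both endpoints occur.

Indeed, $\Psi_m$ is linear in $u_j$, so at a maximizer
$$\nabla_{u_j}\Psi_m=\Psi_m\,u_j.\tag{C.5}$$
This gives $y_j=2\prod_lz_l/\Psi_m$ and $\sum_jt_j^2=1$. For $m=2$ the claim follows because $\Psi_2$ is the sine of the sum of two angles.

For $m\ge3$, equal vectors with $t_j^2=1/m$ give $|\Psi_m|>1$, whereas $|\Psi_m|\le1$ if some $z_j=0$. So the common value of the $y_j$ is nonzero, and all $t_j^2$ lie in $\{a,1-a\}$ for some $a\in(0,1/2]$. As they sum to one, all equal $1/m$. The symmetry $t\mapsto-t$ gives both signs. In all three cases, $\max\Psi_m^2=m(1-1/m)^{m-1}\ge1$.

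*Step 3: the program.* The blocks are the districts, with $x_D=(x_i)_{i\in D}$. A node outside $V'$ has a scalar $x_i$ and row $x_ie_i$. A node in $V'$ has $x_i=(z_i,t_i)$. In each star, the center $c$ and the leaves $j$ get the rows
$$t_ce_c-z_c\sum_je_j\qquad\text{and}\qquad z_je_j+t_je_c.$$
These rows form a block diagonal matrix $A_0$, in which a star of size $m$ has determinant $\Psi_m$. Write $d_i$ for the coordinate of $x_i$ that appears on the diagonal, and $o_i$ for the other one.

For each pair $ij$ outside the stars, put $E_{ij}=b_{ij}o_i$ and $E_{ji}=b_{ji}o_j$, and let $E$ vanish elsewhere. The rows of the program are those of $A_0+\sqrt\delta E$. The forms are
$$q_i=\|x_i\|^2+\delta\sum_jg_{ij}(x_j)+\delta^2\|x_D\|^2,\qquad g_{ij}(x_j)=|b_{ij}|\,\|x_j\|^2+b_{ij}z_jt_j.$$
For $i\in V'$, the sum runs over $j=i$ and the nodes linked to $i$. For other nodes it is empty. The constants $b_{ij}$ will be bounded, and bounded away from zero on links.

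*Step 4: expansion.* Write $x_i=r_iu_i$ with $\|u_i\|=1$. The determinant is linear in each $r_i$. By the arithmetic–geometric mean inequality,
$$\prod_i\frac{q_i}{r_i^2}\ge1+\delta\psi(u),\qquad\psi=\sum_{i\in V'}g_{ii}(u_i)+2\sum_{\text{links }ij}\sqrt{g_{ij}(u_j)\,g_{ji}(u_i)}.$$
The links form disjoint paths of length at most two. So radii with bounded ratios balance all links at once, and they give equality up to $O(p^2\delta^2)$.

Let $\Delta_0$ be the product of $\max|\Psi_m|$ over the stars, and put $f_0=\det A_0(u)/\Delta_0$. Expand the determinant in the entries of $E$. A product of $s$ entries is multiplied by a minor of $A_0$ that alters at most $2s$ blocks, so this minor is at most $C^s\Delta_0$ in absolute value. The terms with $s=1$ vanish. For $s=2$, only products $E_{ij}E_{ji}$ survive, because two stars are joined at most once. Hence
$$\frac{\det(A_0+\sqrt\delta E)}{\Delta_0}=f_0+\delta f_1+O(p^3\delta^{3/2}),\qquad f_1=-\sum_{\{i,j\}}E_{ij}E_{ji}\,\partial_{d_i}\partial_{d_j}f_0.$$

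Lemma 5 now applies to $\tilde F(u)=\sup_rF/\Delta_0^2$, with $F_0=f_0^2$ and $h=2f_0f_1-f_0^2\psi$. The distance condition follows from the Łojasiewicz inequality for the three fixed polynomials $\Psi_m$. So $\gamma$ is an absolute constant and $K$ is polynomial in $p$. By (C.5), on $X_0$ we have
$$h=-\frac12\sum_{\text{pairs }ij\text{ outside stars}}b_{ij}b_{ji}\,y_iy_j-\psi.\tag{C.6}$$

*Step 5: choosing the constants.* A link contributes $-2\sqrt{|b_{ij}b_{ji}|\,(1\pm y_i/2)(1\pm y_j/2)}$ to (C.6), with signs that we are free to choose. So $h$ is convex in the common value $y_a$ of each star $a$ separately. Its maximum on $X_0$ is therefore attained at the endpoints $y_a=\sigma_a\bar y$, with $\sigma_a=\pm1$.

At these points, $\sqrt{1+\sigma\bar y/2}$ is affine in $\sigma$ with a positive constant slope. We can thus choose the $b_{ij}$ on pairs and links to match the interactions of $\Phi$, and then the $b_{ii}$ to match its linear terms. Rounding to rationals with accuracy $p^{-3}$ changes $h$ by $O(p^{-2})$. Up to this error, $\max_{X_0}h$ equals $\alpha(H)$ plus a known constant. By Lemma 5, $\max F$ determines $\alpha(H)$. ∎

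### C.3. Proof of Proposition 2

We reduce from the NP-complete problem of deciding whether positive integers $c_1,\dots,c_n$ admit signs with $\sum_i\sigma_ic_i=0$. For each $i$, take four nodes $i$, $i'$, $a_i$ and $b_i$. All blocks are singletons with Euclidean forms.

Let $\{i',i\}$ be a star as in Step 3, with leaf $i$. Add $\sqrt\delta\,c_it_i(e_{a_{i-1}}+e_{b_{i+1}})$ to row $i$. Give $a_i$ and $b_i$ the constant rows $e_{a_i}-e_{a_{i-1}}-e_i$ and $e_{b_i}-e_{b_{i+1}}-e_i$. Terms with indices out of range are omitted. Let $G$ be the digraph given by the supports of these rows. Bags formed from three consecutive indices show that $w(G)\le12$.

Eliminating the unitriangular block of the nodes $a_i$ and $b_i$ leaves $A_0+\sqrt\delta E$, with $E_{ij}=c_it_i$ for all distinct leaves $i$ and $j$. The expansion in Step 4 applies with $\psi=0$ and $K$ polynomial in $\sum_ic_i$. By (C.6),
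$$\max_{X_0}h=\frac14\Big(\sum_ic_i^2-\min_\sigma\Big(\sum_i\sigma_ic_i\Big)^2\Big).$$
By Lemmas 4 and 5, an $\varepsilon$-optimal pair reveals the minimum for some $\varepsilon$ with $\log(1/\varepsilon)=O(\log\sum_ic_i)$. ∎
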